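# A Short Proof of Last-Iterate Convergence for Stochastic Contraction Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereziński and Dong showed that the last iterate of a stochastic contraction process, a model that includes Randomized Kaczmarz and SGD with greedy step size, converges at the rate $O(1/t^{0.751})$. We give a self-contained proof of about one page, with leading constant $1$. It consists of a quadratic potential, one integral comparison, and the sum of six numbers. The same proof reaches the best possible exponent, which lies between $0.751$ and $0.753$. In particular, the $O(1/t)$ rates obtained more recently for identically distributed contractions do not extend to the general model.

## 1 Introduction

Randomized Kaczmarz (Strohmer and Vershynin, 2009) solves a consistent linear system by repeatedly projecting onto the solution set of a random equation. It is a basic example of stochastic gradient descent (SGD) on $\beta$-smooth quadratics with a common minimizer, run at the *greedy* step size $1/\beta$. Bounds for the last iterate that do not involve a condition number are recent. Evron et al. (2025) obtained $O(1/t^{1/4})$, and Attia et al. (2025) obtained $O(1/t^{1/2})$. Dereziński and Dong (2026a) reached $O(1/t^{0.751})$ for any sequence of independent positive semidefinite (psd) contractions with a common mean.

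The rate was later improved to $O(1/t)$ by Dereziński and Dong (2026b) and, with another proof, by Schliserman and Koren (2026). Both works assume that the steps are *identically distributed*, so neither implies the general theorem. To our knowledge, the original proof is the only previous proof of that theorem. It splits an eigenvalue recursion into cases according to the size of the eigenvalue and the parity of the time. It then establishes a summation bound through a differential equation, a level-crossing argument, and long rational computations. Appendix A discusses related work further.

**Our contributions.** We give a short proof of the general theorem, in the following form:

> *Every stochastic contraction process converges in the last iterate at the rate $(t+1)^{-0.751}$, with leading constant $1$.*

The proof consists of Lemma 1, Section 3.1 and Section 4, and it uses only basic calculus and linear algebra. Separately, we show that the largest exponent it yields is optimal.

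**Overview of our techniques.** We run the potential $k^{-\alpha}\|x\|^2-x^\top P_kx$ backward from the last iterate. If $P_k$ is psd, contractivity controls the first term and Jensen's inequality controls the second (Lemma 1). The resulting recursion for $P_k$ has a nonnegative multiplier, so it does not oscillate and needs no parity argument. To show that $P_k$ stays psd, we bound its eigenvalues below by an integral, which we evaluate using a convex power series. Convexity leaves only one value of that series to check (Lemma 2).

## 2 Main Result and Its Implications

We write $\preceq$ for the Loewner order and $\|x\|_P^2=x^\top Px$ for psd $P$. The following model is due to Dereziński and Dong (2026a).

**Definition 1.** Let $M_0,M_1,\dots$ be independent random symmetric $n\times n$ matrices with $0\preceq M_t\preceq I$ and $\mathbb E M_t=\bar M$, and let $\Delta_0\in\mathbb R^n$ be independent of them. The sequence $\Delta_{t+1}=(I-M_t)\Delta_t$ is a *stochastic contraction process* with average rate $\bar M$.

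The independence of $\Delta_0$ is implicit in the original definition and is used in the original proof. To describe the exponents we can reach, define for $0<\alpha<1$ the everywhere convergent series

$$
F_\alpha(y)=\sum_{j=0}^\infty\frac{j/2-\alpha}{j-\alpha}\cdot\frac{(2y)^j}{j!}. \tag{1}
$$

**Theorem 1.** *Let $\alpha=0.751$, or more generally let $\alpha\in(0,1)$ satisfy $F_\alpha(\alpha)\ge0$. For every stochastic contraction process with average rate $\bar M$ and every $t\ge0$,*

$$
\mathbb E\|\Delta_t\|_{\bar M}^2\le\frac{\mathbb E\|\Delta_0\|^2}{(t+1)^\alpha}.
$$

This contains the main theorem of Dereziński and Dong (2026a), with $C=1$ and $\theta=0.001$ in their notation.

### 2.1 Consequences for SGD and Randomized Kaczmarz

Let $f$ be an average of convex $\beta$-smooth quadratics with a common minimizer $x^*$. Run SGD with step size $1/\beta$ on independent, uniformly sampled mini-batches, whose sizes follow any fixed schedule. Take $\Delta_t=x_t-x^*$, and let $\beta M_t$ be the average Hessian of batch $t$. The law of $M_t$ may change with $t$, but its mean does not. Since $f(x_t)-f(x^*)=\frac\beta2\|\Delta_t\|_{\bar M}^2$, Theorem 1 gives

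$$
\mathbb E[f(x_t)-f(x^*)]\le\frac{\beta\|x_0-x^*\|^2}{2(t+1)^{0.751}}.
$$

For Randomized Kaczmarz on a system $Ax^*=b$, the matrix $M_t$ projects onto a row of $A$ drawn with probability proportional to its squared norm. Hence $\bar M=A^\top A/\|A\|_F^2$, and

$$
\mathbb E\|Ax_t-b\|^2\le\frac{\|A\|_F^2\|x_0-x^*\|^2}{(t+1)^{0.751}}.
$$

In this second example the steps are identically distributed, so the later $O(1/t)$ bounds also apply.

## 3 Convergence Analysis via a Quadratic Potential

Put $B=I-\bar M$, so that $0\preceq B\preceq I$. We may assume $\mathbb E\|\Delta_0\|^2<\infty$. We need only two facts about the process.

**Lemma 1.** *For every $i\ge0$ and every deterministic psd matrix $P$,*

$$
\mathbb E\|\Delta_{i+1}\|^2\le\mathbb E\|\Delta_i\|_B^2
\qquad\text{and}\qquad
\mathbb E\|\Delta_{i+1}\|_P^2\ge\mathbb E\|B\Delta_i\|_P^2.
$$

**Proof.** Condition on $\Delta_i$, which is independent of $M_i$. The first inequality follows from $(I-M_i)^2\preceq I-M_i$. The second is Jensen's inequality, because $\mathbb E[\Delta_{i+1}\mid\Delta_i]=B\Delta_i$. ∎

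### 3.1 Proof of Theorem 1

Define polynomials $p_1,p_2,\dots$ by

$$
p_1(z)=z,\qquad p_{k+1}(z)=z^2p_k(z)+(k+1)^{-\alpha}-k^{-\alpha}z. \tag{2}
$$

We prove the following lemma in Section 4.

**Lemma 2.** *For $\alpha$ as in Theorem 1, every $p_k$ is nonnegative on $[0,1]$.*

Thus each $p_k(B)$ is psd. Fix $t$, and for $1\le k\le t+1$ set

$$
\Phi_k=k^{-\alpha}\,\mathbb E\|\Delta_{t+1-k}\|^2-\mathbb E\|\Delta_{t+1-k}\|_{p_k(B)}^2.
$$

For $k\le t$, Lemma 1 and then (2) give

$$
\Phi_k\le\mathbb E\Big[\Delta_{t-k}^\top\big(k^{-\alpha}B-B^2p_k(B)\big)\Delta_{t-k}\Big]=\Phi_{k+1}.
$$

Therefore

$$
\mathbb E\|\Delta_t\|_{\bar M}^2=\Phi_1\le\Phi_{t+1}\le(t+1)^{-\alpha}\,\mathbb E\|\Delta_0\|^2. \qquad\blacksquare
$$

### 3.2 Optimality of the Exponent

The condition on $\alpha$ in Theorem 1 has a converse. It is proved in Appendix B and is not needed for the upper bound.

**Theorem 2.** *Let $\alpha=0.753$, or more generally let $\alpha\in(0,1)$ satisfy $F_\alpha(\alpha)<0$. There is $c>0$ such that, for every $T\ge1$, some stochastic contraction process with $\|\Delta_0\|=1$ satisfies $\mathbb E\|\Delta_T\|_{\bar M}^2\ge c\,(T+1)^{-\alpha}$.*

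The function $\alpha\mapsto F_\alpha(\alpha)$ is continuous on $(0,1)$ and positive at $0.751$, by (3) below. It tends to $-\infty$ as $\alpha\uparrow1$, because of the term $j=1$. So it has a largest zero $\alpha_\star\in(0.751,1)$.

Theorem 1 applies at $\alpha_\star$, and Theorem 2 applies throughout $(\alpha_\star,1)$. Hence $\alpha_\star$ is exactly the best exponent in a dimension-free bound for Definition 1. Theorem 2 at $0.753$ then gives $\alpha_\star\le0.753$. Numerically, $\alpha_\star\approx0.7522$.

## 4 Proof of the Positivity Lemma

We first check that $\alpha=0.751$ satisfies $F_\alpha(\alpha)\ge0$. For every $\alpha\in(0,1)$, the coefficients in (1) with $j\ge2$ are positive. Keeping the first six terms and rounding each down gives

$$
F_{0.751}(0.751)\ge1-1.515+0.224+0.188+0.081+0.026=0.004>0. \tag{3}
$$

The same observation about signs shows that $F_\alpha$ is convex on $[0,\infty)$. Also, $F_\alpha(0)=1$.

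By continuity, it suffices to prove $p_k(z)\ge0$ for $z=e^{-a}$ with $a>0$. Set

$$
q_k=e^{a(2k-1)}p_k(e^{-a}),\qquad h(s)=e^{as}s^{-\alpha}.
$$

Then $q_1=1$, and multiplying (2) by $e^{a(2k+1)}$ gives $q_{k+1}=q_k+e^{ak}\big(h(k+1)-h(k)\big)$. Hence

$$
q_k=1+\int_1^k e^{a\lfloor s\rfloor}h'(s)\,ds. \tag{4}
$$

The derivative $h'(s)=(as-\alpha)e^{as}s^{-\alpha-1}$ is negative exactly when $s<\alpha/a$. If $a\ge\alpha$, then $q_k\ge1$ and we are done. So suppose that $r=a/\alpha<1$.

The integrand in (4) is at least $e^{as}\min\{h'(s),0\}$. Moreover, termwise differentiation of (1) gives

$$
\frac{d}{ds}\Big[s^{-\alpha}F_\alpha(as)\Big]
=s^{-\alpha-1}\sum_{j\ge0}\Big(\frac j2-\alpha\Big)\frac{(2as)^j}{j!}
=s^{-\alpha-1}(as-\alpha)e^{2as}=e^{as}h'(s).
$$

Consequently,

$$
q_k\ge1+\int_1^{1/r}e^{as}h'(s)\,ds=1+r^\alpha F_\alpha(\alpha)-F_\alpha(r\alpha).
$$

Finally, convexity, $F_\alpha(\alpha)\ge0$ and $r\le r^\alpha$ give

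$$
F_\alpha(r\alpha)\le(1-r)+rF_\alpha(\alpha)\le1+r^\alpha F_\alpha(\alpha).
$$

Thus $q_k\ge0$. This proves Lemma 2 and completes the proof of Theorem 1. ∎

## 5 Conclusions

The last-iterate theorem for stochastic contraction processes follows from one monotone potential and the convexity of one power series. The argument gives leading constant $1$ and the optimal exponent $\alpha_\star$. The gap between $\alpha_\star$ and the exponent $1$ for i.i.d. steps is therefore the true cost of assuming only a common mean.

## Appendix A. Further Related Work

**The original proof.** The closest work is Dereziński and Dong (2026a). We use none of its lemmas, but we take three ideas from it: propagating a polynomial in $\bar M$ backward in time, bounding it by a power law, and comparing a sum with an integral.

Our series is also related to their function $L_\alpha(y)=y\int_0^1e^{-2yu}(1-u)^{-\alpha}du$, by the identity $F_\alpha(y)=e^{2y}(1-L_\alpha(y))$. So the condition $F_\alpha(\alpha)\ge0$ is a limiting form of their one-point criterion, which they too check by a series expansion.

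Three changes shorten the argument.

1. Their recursion is $N\mapsto(I-2\bar M)N+\|N\|\bar M$. With $N=\mu I-P$, ours is $N\mapsto B^2N+\mu B\bar M$. The multiplier $B^2$ is psd, which removes the oscillating case and the parity induction.
2. The comparison based on (4) holds from $k=1$ and needs no slack. This removes the initial range of times and the separate estimate for the initial condition.
3. Convexity of $F_\alpha$ replaces the level-crossing analysis of a differential equation.

**Identically distributed steps.** Dereziński and Dong (2026b) compare a product of contractions with the products obtained by omitting one factor. Schliserman and Koren (2026) delete blocks of updates. Both methods use the fact that the shortened trajectory has the law of an earlier iterate. This can fail under Definition 1, and Theorem 2 shows that the $O(1/t)$ conclusion can fail too.

**Standard ingredients.** Second-moment recursions in the eigenbasis of the mean Hessian are standard for least-squares SGD (Berthier et al., 2020; Varre et al., 2021). Time-dependent potentials are also a standard tool (Taylor and Bach, 2019).

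## Appendix B. Lower Bound for Stochastic Contraction Processes

Dereziński and Dong (2026a) proved a lower bound with exponent $0.753$ for their majorizing recursion. That result limits their method but does not exhibit a slow process. We construct one using the classical dilation of a psd contraction to a projection (see Halmos, 1969). The choice of eigenvalues and the final induction are adapted from their argument.

**Proof of Theorem 2.** First consider $\alpha=0.753$. The terms of $F_\alpha(\alpha)$ with $j\ge6$ sum to at most $\frac12\cdot\frac{1.506^6}{6!}(1-1.506/7)^{-1}<0.011$. Rounding the other terms up gives

$$
F_{0.753}(0.753)\le1-1.542+0.225+0.190+0.083+0.027+0.011<0.
$$

Now fix any $\alpha\in(0,1)$ with $F_\alpha(\alpha)<0$.

*(i) The process.* Let $\mathbb R^n=V_0\oplus\dots\oplus V_T$ be an orthogonal decomposition. Let $B=I-\bar M$ act on $V_j$ as the scalar $b_j=e^{-\alpha/(T+1-j)}$. Take $\dim V_0=1$, and let $\Delta_0$ be a unit vector in $V_0$.

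For $i=0,\dots,T-1$ in turn, write $W=V_0\oplus\dots\oplus V_i$ and $d=\dim W$. Choose $m=\dim V_{i+1}$ so that $d/m\le\min\{b_{i+1},1-b_{i+1}\}$. Let $D=B|_W$ and $S=(D-D^2)^{1/2}$. Draw a uniformly random linear isometry $U:W\to V_{i+1}$, independently for each $i$. On $W\oplus V_{i+1}$, set

$$
I-M_i=\begin{pmatrix}D&SU^\top\\ US&U(I-D)U^\top+\gamma(I-UU^\top)\end{pmatrix},
$$

where $\gamma\in[0,1]$ is chosen below. On the remaining blocks, set $M_i=\bar M$. For $i\ge T$, set $M_i=\bar M$ everywhere.

The displayed matrix is an orthogonal projection on $W\oplus UW$, as squaring shows. It equals $\gamma I$ on the complement of $UW$ in $V_{i+1}$. Hence $0\preceq M_i\preceq I$.

By rotation invariance, the off-diagonal blocks have mean zero, and the lower right block has mean

$$
\frac{\operatorname{tr}(I-D)+\gamma(m-d)}{m}\,I.
$$

This scalar is at most $d/m$ when $\gamma=0$ and at least $1-d/m$ when $\gamma=1$. We can therefore choose $\gamma$ to make it $b_{i+1}$, which gives $\mathbb EM_i=\bar M$.

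*(ii) Its residual.* By induction, $\Delta_i\in V_0\oplus\dots\oplus V_i$ and $\Delta_{i+1}=B\Delta_i+US\Delta_i$ for $i<T$. Put $v_0=1$ and $v_{i+1}=\|\Delta_i\|_{B-B^2}^2$. For $j\le i\le T$, the component of $\Delta_i$ in $V_j$ has squared norm $b_j^{2(i-j)}v_j$. Thus, for $1\le\ell\le T+1$,

$$
v_\ell=\sum_{j<\ell}w_{j\ell}\,v_j,\qquad w_{j\ell}=(1-b_j)\,b_j^{2(\ell-j)-1}.
$$

So $v_{T+1}$ is the total weight of the increasing paths from $0$ to $T+1$, where the weight of a path is the product of the $w_{j\ell}$ along it. Let $g_k$ be the corresponding total for paths from $T+1-k$ to $T+1$. Splitting on the first step gives

$$
g_0=1,\qquad g_k=(e^{\alpha/k}-1)\sum_{i=0}^{k-1}e^{-2\alpha(1-i/k)}g_i. \tag{5}
$$

These numbers are positive and do not depend on $T$. Since $\bar M\succeq B-B^2$, we have $\|\Delta_T\|_{\bar M}^2\ge v_{T+1}=g_{T+1}$.

*(iii) The rate.* Consider the Riemann sums

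$$
R_k=\frac\alpha k\sum_{i=1}^{k-1}e^{-2\alpha(1-i/k)}(i/k)^{-\alpha}.
$$

The associated right-endpoint step functions are dominated by $s^{-\alpha}$. Dominated convergence and termwise integration give

$$
\lim_{k\to\infty}R_k=\alpha e^{-2\alpha}\int_0^1e^{2\alpha s}s^{-\alpha}ds
=e^{-2\alpha}\sum_{j\ge1}\frac{j/2}{j-\alpha}\cdot\frac{(2\alpha)^j}{j!}
=1-e^{-2\alpha}F_\alpha(\alpha)>1.
$$

Choose $k_0\ge1$ so that $R_k\ge1$ for all $k>k_0$, and let $c=\min_{1\le k\le k_0}k^\alpha g_k>0$. Suppose $k>k_0$ and $g_i\ge c\,i^{-\alpha}$ for $1\le i<k$. Then (5) and $e^{\alpha/k}-1\ge\alpha/k$ give $g_k\ge c\,k^{-\alpha}R_k\ge c\,k^{-\alpha}$. By induction, $g_{T+1}\ge c\,(T+1)^{-\alpha}$. ∎
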